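\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\steta}{\boldsymbol{\eta}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\Zvec}{\vec{\boldsymbol{Z}}}
\newcommand{\Cvec}{\vec{C}}
\newcommand{\Chat}{\widehat{\boldsymbol{C}}}
\newcommand{\Rz}{\vec{R}_{Z}}
\newcommand{\Kfull}{K_{\mathrm{full}}}
\newcommand{\conj}[1]{\overline{#1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of the Identifiability of\\ Compactly Supported Scattering Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second order behavior of a WSSUS radar target is recorded in its scattering function. Pfander and Zheltov showed that a compactly supported scattering function, however large its support, can be reconstructed from the autocorrelation of the echo to a suitable periodically weighted impulse train. The reconstruction inverts a matrix built from a finite Gabor frame, and the difficulty is to show that some weights make this matrix invertible. The standard argument diagonalizes the matrix and then studies the zeros of a discrete ambiguity function.

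We prove the theorem without either step. Once the weight vector and its conjugate are treated as independent variables, one can be set to an impulse and the other to a constant, and the columns of the matrix become the tensor products of two bases. The proof covers every period, every alias-free rectification of the support, and almost every weight vector.
\end{abstract}

\begin{IEEEkeywords}
Scattering function, overspread targets, operator sampling, finite Gabor frames, polarization
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A radar learns about a target by emitting a known waveform $x(t)$ and listening for its return. If the target is made of many fluctuating reflectors, each with its own delay $\tau$ and Doppler shift $\nu$, the return is the superposition%
\footnote{Random objects are set in boldface. A bar denotes complex conjugation, and $u\otimes v$ is the vector with entries $u_pv_q$.}
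\begin{equation}\label{eq:channel}
\y(t)=\boldsymbol{H}x(t)=\iint \steta(\tau,\nu)\,M_\nu T_\tau x(t)\dd\tau\dd\nu,
\qquad M_\nu T_\tau x(t)\triangleq e^{2\pi i\nu t}x(t-\tau),
\end{equation}
with a random \emph{spreading function} $\steta$. Write $\xi=(\tau,\nu)$. The target is \emph{wide-sense stationary with uncorrelated scattering} (WSSUS) if $\steta$ has zero mean and
\begin{equation}\label{eq:wssus}
\E\bigl\{\steta(\xi)\,\conj{\steta(\xi')}\bigr\}=\delta(\xi-\xi')\,C(\xi),
\end{equation}
and $C\geq0$ is then its \emph{scattering function}.

Going back to Kailath \cite{Kailath} and Bello \cite{Bello}, recovery of the spreading function itself has been tied to the area of its support, with a threshold at area one. Pfander and Walnut \cite{PW} established this for supports of general shape by sounding with the weighted impulse trains
\begin{equation}\label{eq:train}
x(t)=\sum_{k\in\ZZ}c_{k\bmod L}\,\delta(t-kT),\qquad c\in\CC^L.
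\end{equation}
For the scattering function there is no such threshold. The main theorem of Pfander and Zheltov's paper \cite[Theorem II.4]{PZest}, which also appears as \cite[Theorem 13]{PZsamp}, recovers any compactly supported $C$ from the autocorrelation of the Zak transform of the echo to a suitable train \eqref{eq:train}. This includes \emph{overspread} targets, whose support fits in no rectangle of area one.

In this paper we give a simpler proof of that theorem, with the same hypotheses and the same reconstruction formula. It is stated below as Theorem~\ref{thm:main}.

\subsection{Identification problem}\label{sec:earlier}
The theorem has an analytic part and an algebraic part. The analytic part is a Zak transform calculation from \cite{PW,PZsamp}, which turns the problem into a linear system. The algebraic part says that the system is uniquely solvable: for almost every $c$, the $L^2$ vectors $\pi(\lambda)c\otimes\conj{\pi(\lambda)c}$, with $\pi(\lambda)$ running over the time-frequency shifts of $\CC^L$, are linearly independent. It is this second part that removes the restriction on the area. In \cite{PZest} it is quoted from \cite[Theorem 15]{PZsamp}.

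The same independence is needed in phase retrieval and in quantum tomography, and the shortest proofs that we know have two stages. First, the system is diagonalized by the Fourier transform on $\ZZ_L\times\ZZ_L$, and the diagonal entries are identified, up to a constant factor and phases, with the values $\langle c,\pi(\lambda)c\rangle$ of the discrete ambiguity function. Versions of this computation are given by Pfander and Zheltov \cite[Theorem II.2]{PZest}, by Bojarovska and Flinth \cite[Theorems 2.2 and 2.3]{BF}, by Goldberger, Kang and Okoudjou \cite{GKO}, and by Zhu and Wang \cite[Theorem 1]{ZW}. Second, one shows that none of these $L^2$ values is zero. This is done either for generic $c$ \cite[Proposition 2.1]{BF}, \cite[Theorem 5]{ZW}, or for an explicit vector, such as a geometric sequence with a suitable ratio \cite{DPS}, \cite[Proposition 6]{ZW}. This route finds the entire spectrum, which is more than the theorem asks for.

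\subsection{Sounding with an impulse and a tone}
The proof below comes from the following picture. The echo of an impulse reveals the delay of a reflector, and the echo of a pure tone reveals its Doppler shift. If we could correlate these two echoes with each other, every reflector would be located at once. We are allowed only the correlation of one echo with itself. But a polynomial that vanishes at all pairs $(c,\conj c)$ vanishes at all pairs $(u,v)$, so in testing whether a determinant vanishes identically we may use two different signals after all. Thus a single evaluation replaces the diagonalization, and the ambiguity function never enters.

The ingredients have a history. Proving generic independence of Gabor vectors by showing that a determinant is a nonzero polynomial is the strategy of Lawrence, Pfander and Walnut \cite{LPW}. Treating $c$ and $\conj c$ as independent is classical polarization, and a similar complexification is used in phase retrieval in \cite{CEHV}. The products of impulses with tones form the basis behind the Kirkwood and Rihaczek distributions \cite{Kirkwood,Rihaczek}. Our contribution is the observation that together they settle the algebraic part, an argument that we have not seen elsewhere. The analytic part is not new. We derive it in full, starting from a single reflector, so that the proof depends on none of the papers above.

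\section{Identification of the scattering function}\label{sec:identification}
We first give \eqref{eq:channel} and \eqref{eq:wssus} their usual weak meaning. The scattering function may be any finite nonnegative measure with compact support, although we keep function notation. The spreading function is a linear map $g\mapsto\steta(g)$ from test functions to zero mean random variables with
\begin{equation}\label{eq:isometry}
\E\bigl\{\steta(g)\,\conj{\steta(h)}\bigr\}=\int g\,\conj h\dd C .
\end{equation}
Being an isometry, it extends to $L^2(C)$. The echo acts on a Schwartz function $\varphi$ by
\begin{equation}\label{eq:weak}
\y(\varphi)\triangleq\steta\bigl((\tau,\nu)\mapsto (M_\nu T_\tau x)(\varphi)\bigr).
\end{equation}

\subsection{Rectification of the support}
Fix $T,B>0$ such that $L=1/(BT)$ is an integer. Let $R=[0,T)\times[0,B)$, and put $\xi_\lambda=(aT,bB)$ for $\lambda=(a,b)\in\ZZ^2$. The cells $R+\xi_\lambda$ partition the plane. As in \cite{PZest}, the support of $C$ is \emph{$(R,\Gamma)$-rectified} if
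\begin{equation}\label{eq:rectified}
\supp C\subseteq\bigcup_{\lambda\in\Gamma}(R+\xi_\lambda),
\qquad\text{and no two elements of $\Gamma\subset\ZZ^2$ are congruent modulo $L$.}
\end{equation}
The second requirement is the anti-aliasing condition. Every compact set can be rectified: take $L$ large and even, $T=B=L^{-1/2}$, and $\Gamma=\{-L/2,\dots,L/2-1\}^2$. Under \eqref{eq:rectified}, knowing $C$ is the same as knowing its vector of patches
\begin{equation}\label{eq:patches}
\Cvec(\xi)\triangleq\bigl[C(\xi+\xi_\lambda)\bigr]_{\lambda\in\Gamma},\qquad\xi\in R.
\end{equation}

\subsection{Tensor products of Gabor vectors}\label{sec:gabor}
Let $\omega=e^{2\pi i/L}$ and index $\CC^L$ by $\ZZ_L$. The discrete time-frequency shifts
\[
\bigl(\pi(a,b)c\bigr)_p\triangleq\omega^{bp}c_{p-a}
\]
depend only on $(a,b)$ modulo $L$. We use two orthogonal bases of $\CC^L$: the \emph{impulses} $e_a$, which form the standard basis, and the \emph{tones} $f_b=(\omega^{bp})_{p\in\ZZ_L}$. The next statement is \cite[Theorem II.1]{PZest}, and its proof is the point of this paper.

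\begin{theorem}\label{thm:independent}
For every $L\geq1$ and Lebesgue almost every $c\in\CC^L$, the $L^2\times L^2$ matrix
\[
\Kfull\triangleq\Bigl[\pi(\lambda)c\otimes\conj{\pi(\lambda)c}\Bigr]_{\lambda\in\ZZ_L^2}
\]
is invertible.
\end{theorem}

\begin{proof}
We have $\det\Kfull=P(c,\conj c)$ for the polynomial
\[
P(u,v)\triangleq\det\bigl[\pi(a,b)u\otimes\pi(a,-b)v\bigr]_{(a,b)\in\ZZ_L^2},\qquad u,v\in\CC^L .
\]
At $(u,v)=(e_0,f_0)$ the columns are $\omega^{ab}\,e_a\otimes f_{-b}$. They form a basis, so $P\not\equiv0$. As $(s,t)\mapsto(s+it,s-it)$ is an invertible linear map of $\CC^{2L}$, the polynomial $P(s+it,s-it)$ is nonzero too. It therefore vanishes only on a null set of real points $(s,t)\in\RR^{2L}$.%
\footnote{A nonzero complex polynomial in one variable has finitely many roots. In several variables, expand in powers of the last one, apply induction to a nonzero coefficient, and use Fubini's theorem.}
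Take $c=s+it$.
\end{proof}

The matrix used for reconstruction is
\begin{equation}\label{eq:K}
K\triangleq\Bigl[\pi(\lambda)c\otimes\conj{\pi(\lambda)c}\Bigr]_{\lambda\in\Gamma},
\end{equation}
which agrees with that of \cite{PZest} up to the order of the rows. By the anti-aliasing condition it consists of distinct columns of $\Kfull$. Hence it has a left inverse $K^{-1}$ whenever $\Kfull$ is invertible.

\subsection{Zak transform and reconstruction}\label{sec:zak}
Let $\mathcal{Z}y(\tau,\nu)=\sum_{n\in\ZZ}y(\tau-nLT)e^{2\pi inLT\nu}$ be the Zak transform. For $p=0,\dots,L-1$ we normalize its translates as in \cite{PZest},
\[
Z_p[y](\tau,\nu)\triangleq B^{-1}e^{-2\pi i\nu(\tau+pT)}\,\mathcal{Z}y(\tau+pT,\nu)
=B^{-1}\sum_{k\in p+L\ZZ}y(\tau+kT)\,e^{-2\pi i\nu(\tau+kT)} .
\]
For a generalized signal $y$ and $g\in C_c^\infty(\RR^2)$, this means that $Z_p[y](g)$ is the value of $y$ on the Schwartz function $t\mapsto B^{-1}\sum_{k\in p+L\ZZ}\int g(t-kT,\nu)e^{-2\pi i\nu t}\dd\nu$. By \eqref{eq:weak}, we may therefore compute $\Zvec\triangleq\bigl[Z_p[\y]\bigr]_{p=0}^{L-1}$ for one reflector and apply $\steta$ afterwards.

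Let $x$ be the train \eqref{eq:train}, which has period $LT=1/B$. A reflector at $\xi_*=(\tau_*,\nu_*)$ gives
\begin{align*}
Z_p[M_{\nu_*}T_{\tau_*}x](\xi)
&=x(\tau+pT-\tau_*)\;e^{2\pi i(\nu_*-\nu)(\tau+pT)}\;B^{-1}\sum_{n\in\ZZ}e^{2\pi in(\nu_*-\nu)/B}\\
&=\sum_{a\in\ZZ}c_{p-a}\,\delta(\tau+aT-\tau_*)\;\sum_{b\in\ZZ}e^{2\pi ibB\tau}\,\omega^{bp}\,\delta(\nu+bB-\nu_*),
\end{align*}
by the Poisson formula $B^{-1}\sum_ne^{2\pi in\theta/B}=\sum_b\delta(\theta-bB)$ and $BT=1/L$. Applying $\steta$ in the variable $\xi_*$, we get
\begin{equation}\label{eq:mixing}
\Zvec(\xi)=\sum_{\lambda=(a,b)\in\ZZ^2}e^{2\pi ibB\tau}\,\steta(\xi+\xi_\lambda)\;\pi(\lambda)c .
\end{equation}
The sum is locally finite because $C$ has compact support.

By \eqref{eq:isometry}, the correlation of $\steta(\xi+\xi_\lambda)$ with $\steta(\xi'+\xi_{\lambda'})$ is the finite measure
\[
\delta(\xi+\xi_\lambda-\xi'-\xi_{\lambda'})\,C(\xi+\xi_\lambda).
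\]
The autocorrelation of $\Zvec$ is thus a locally finite measure, and we may restrict it to $R\times R$. There the equality $\xi+\xi_\lambda=\xi'+\xi_{\lambda'}$ forces $\lambda=\lambda'$ and $\xi=\xi'$, since the cells are disjoint. So the cross terms vanish and the phases in \eqref{eq:mixing} cancel. By \eqref{eq:rectified}, only $\lambda\in\Gamma$ contribute, and on $R\times R$ we are left with
\begin{equation}\label{eq:Rz}
\E\Bigl\{\Zvec(\xi)\otimes\conj{\Zvec(\xi')}\Bigr\}=\delta(\xi-\xi')\,\Rz(\xi),
\qquad
\Rz(\xi)=\sum_{\lambda\in\Gamma}C(\xi+\xi_\lambda)\;\pi(\lambda)c\otimes\conj{\pi(\lambda)c}=K\,\Cvec(\xi).
\end{equation}
Here $\Rz$ is obtained from the autocorrelation by integrating over $\xi'\in R$. Multiplying by the left inverse from Section~\ref{sec:gabor} completes the proof of the theorem of Pfander and Zheltov.

\begin{theorem}\label{thm:main}
Let $T,B>0$ be such that $L=1/(BT)$ is an integer. Almost every $c\in\CC^L$ has the following property. Let $\boldsymbol{H}$ be any WSSUS channel whose scattering function $C$ has compact support satisfying \eqref{eq:rectified} for some $\Gamma$, and let $\y$ be its echo to the impulse train \eqref{eq:train}. Then the matrix $K$ of \eqref{eq:K} is left invertible, and the patches \eqref{eq:patches} of $C$ are recovered from the autocorrelation \eqref{eq:Rz} of the Zak transform of $\y$ by
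\begin{equation}\label{eq:reconstruction}
\Cvec(\xi)=K^{-1}\,\Rz(\xi),\qquad\xi\in R.
\end{equation}
\end{theorem}

Formula \eqref{eq:reconstruction} is an equality of measures on $R$. When $C$ is an integrable function, it holds almost everywhere.

\begin{remark}
One free weight is enough. Since $P$ is homogeneous of degree $L^2$ in $u$, the monomial $w^{L^2}$ has the nonzero coefficient $P(e_0,f_0)$ in $P(f_0+we_0,\,f_0+w'e_0)$. The change of variables used above then shows that $\Kfull$ is invertible for $c=(1+w,1,\dots,1)$ and almost every $w\in\CC$. The sounding signal is then a combination of two unweighted trains,
\[
x(t)=\sum_{k\in\ZZ}\delta(t-kT)+w\sum_{k\in\ZZ}\delta(t-kLT).
\]
Particular vectors of this shape are analyzed through their ambiguity functions in \cite[Proposition 7 and Theorem 8]{ZW}.
\end{remark}

\begin{remark}
For targets with correlated scatterers, \cite{PZsamp} studies the sets $\Lambda\subseteq\ZZ_L^2\times\ZZ_L^2$ for which the vectors $\pi(\lambda)c\otimes\conj{\pi(\lambda')c}$, $(\lambda,\lambda')\in\Lambda$, are linearly independent. The proof of Theorem~\ref{thm:independent} gives independence for almost every $c$ whenever the map $((a,b),(a',b'))\mapsto(a,b')$ is injective on $\Lambda$. Indeed, at $(e_0,f_0)$ the columns become the independent vectors $\omega^{ab}e_a\otimes f_{-b'}$, and we take for $P$ a maximal minor that is nonzero there. The WSSUS case is that of the diagonal.
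\end{remark}

\begin{remark}
``Almost every'' refers to $\CC^L$, and in general cannot be read as referring to weights of modulus one. If $|c_p|=1$ for all $p$, then $\sum_b\pi(a,b)c\otimes\conj{\pi(a,b)c}=L\sum_pe_p\otimes e_p$ for every $a$, so $\Kfull$ is singular for $L\geq2$; compare \cite[Proposition 2.3]{BF}. The random unimodular weights suggested in \cite[Remark II.5]{PZest} are therefore unsuitable when $|\Gamma|=L^2>1$.
\end{remark}

\section{Estimation from repeated soundings}\label{sec:estimation}
In \cite{PZest}, formula \eqref{eq:reconstruction} is turned into an estimator by averaging over soundings. We record how this works in the present setting. Because $\Zvec$ is a generalized process, we estimate the mass of $C$ on sets rather than its values at points.

\subsection{Construction of the estimator}
Keep the assumptions of Theorem~\ref{thm:main}, and let $S\subseteq R$ be a Borel set. Approximate the indicator function of $S$, in $L^2$ of the locally finite measure $\sum_{\lambda\in\ZZ^2}C(\,\cdot+\xi_\lambda)$, by test functions $g$ supported in a fixed bounded set. By \eqref{eq:isometry} and \eqref{eq:mixing}, the observations $\Zvec(g)$ converge in mean square to a random vector
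\begin{equation}\label{eq:z}
\boldsymbol{z}=\sum_{\lambda\in\Gamma}\steta_\lambda\,\pi(\lambda)c,
\qquad
\steta_\lambda\triangleq\int_Se^{2\pi ibB\tau}\,\steta(\xi+\xi_\lambda)\dd\xi ,
\end{equation}
whose coefficients $\steta_\lambda$ are uncorrelated, with variances $C(S+\xi_\lambda)$. From $J$ independent copies of $\boldsymbol{z}$ we form
\[
\Chat(S)\triangleq K^{-1}\,\frac1J\sum_{j=1}^J\boldsymbol{z}^{(j)}\otimes\conj{\boldsymbol{z}^{(j)}} .
\]

\subsection{Bias and variance}
Put $\Cvec(S)=[C(S+\xi_\lambda)]_{\lambda\in\Gamma}$. By \eqref{eq:z}, $\E\{\boldsymbol{z}\otimes\conj{\boldsymbol{z}}\}=K\Cvec(S)$, so $\Chat(S)$ is an unbiased estimator of $\Cvec(S)$.

Suppose in addition that $\steta$ is jointly circularly symmetric Gaussian. By Isserlis' formula, the variance of $\boldsymbol{z}_p\conj{\boldsymbol{z}_q}$ is $\E|\boldsymbol{z}_p|^2\,\E|\boldsymbol{z}_q|^2$. These variances add up to $(\E\|\boldsymbol{z}\|_2^2)^2=\|c\|_2^4\,\|\Cvec(S)\|_1^2$, whence
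\[
\E\bigl\|\Chat(S)-\Cvec(S)\bigr\|_2^2\leq\frac{\|K^{-1}\|^2\,\|c\|_2^4}{J}\,\|\Cvec(S)\|_1^2 .
\]
Our proof gives no bound on the operator norm $\|K^{-1}\|$. For such bounds, and for the choice of well conditioned weights, the spectral results of \cite{PZest,BF,ZW} remain the appropriate tool.

\section{Conclusion}
We have reproved that a compactly supported scattering function of any area is determined by the second order statistics of the echo to one weighted impulse train, for every alias-free rectification and almost every weight vector. The Poisson formula reduces the question to a determinant. That determinant is not identically zero because the products of impulses with tones form a basis.

\end{document}
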